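# Near-oracle confidence intervals with average coverage in functional nonparametric regression under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows how to calibrate arbitrary confidence intervals for a regression operator, such as bootstrap intervals with cross-validated bandwidths, without undersmoothing or bias correction. Coverage is averaged over the distribution of the curves. The operator is Lipschitz, the curves have a known finite fractal order $D$, the sample is polynomially α-mixing, and the errors are martingale differences with bounded conditional variance. The calibrated intervals are asymptotically valid, also as forecast intervals. They exceed the oracle intervals of any fixed higher level by an amount that is negligible with respect to the minimax rate $n^{-1/(D+2)}$. In the worst case, this amount is optimal up to a power of $\log\log n$. A negligible excess cannot be guaranteed uniformly if mixing is replaced by stationarity, or if the curves range over a Hölder ball.

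**MSC 2020 subject classifications:** 62G08, 62G15, 62G20, 62R10.

**Keywords and phrases:** Functional data, confidence intervals, average coverage, calibration, bandwidth selection, α-mixing.

## 1. Introduction

When a long record is cut into consecutive curves $\boldsymbol\chi_1,\boldsymbol\chi_2,\dots$, forecasting a real characteristic $G$ of the next curve becomes the regression problem

$$G(\boldsymbol\chi_{i+1})=m(\boldsymbol\chi_i)+\varepsilon_i.\tag{1.1}$$

Kernel estimators of $m$ are well understood (see Ferraty and Vieu, 2006 [10], and Delsol, 2009 [7]). Confidence intervals are harder to obtain, because at a good bandwidth the bias is as large as the standard deviation.

The usual answer in this field is a bootstrap with two bandwidths, $h$ for the estimator and $b$ for a pilot fit that reproduces the bias. It was justified by Ferraty, Van Keilegom and Vieu (2010) [9] for independent data and by Raña, Aneiros, Vilar and Vieu (2016) [20] under α-mixing. Zhu and Politis (2017) [22] and Krebs (2018) [14] treated functional autoregressions and ergodic data. The theorem in [20] requires an expansion of the bias and nonrandom bandwidths with $h/b\to0$. Its numerical work takes $h=b$ from cross-validation and reports coverage averaged over test curves, which lies between 0.80 and 0.92 at nominal level 0.95. The benchmark there is an infeasible interval built from the true distribution of the error, and bandwidth selection is left as an open problem. This raises the question of whether an interval based on the true error distribution can be recovered from the data, whatever the way in which the estimator was tuned.

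At a single point one cannot hope for this, since intervals valid over a smoothness class must allow for its worst bias (Low, 1997 [17]). Pointwise methods therefore use a known smoothness bound (Armstrong and Kolesár, 2018 [1]) or more smoothness than the estimator exploits (Calonico, Cattaneo and Farrell, 2018 [6]). Coverage averaged over the covariate leaves more room. This criterion goes back to Wahba (1983) [21] and Nychka (1988) [19]. Hall and Horowitz (2013) [11] calibrated the bootstrap at most points of a smooth function, and Cai, Low and Ma (2014) [5] obtained widths of optimal order. Armstrong, Kolesár and Plagborg-Møller (2022) [2], whose aim is the closest to ours, derived critical values from estimated moments of the biases in a normal means model. Some smoothness is indispensable even for average coverage (Barber, 2020 [3]).

The aim of this paper is to answer the question for average coverage. Suppose that $m$ is Lipschitz, the curves have fractal order $D$, the sample is polynomially α-mixing, and the errors are martingale differences with bounded conditional variance. We prove that the true coverage of any given intervals can then be estimated from a vanishing fraction of the sample, up to a displacement of their endpoints by

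$$\delta=\Big(\frac{\log n}{n}\Big)^{1/(D+2)}\frac{(\log\log n)^4}{\log n}=o\big(n^{-1/(D+2)}\big).\tag{1.2}$$

In other words, the distribution of the estimation error, bias included, can be learnt at a finer scale than $m$ itself. Calibration then reproduces the oracle length, and not only its order. To our knowledge this is new even for independent scalar data. We also prove that (1.2) is optimal up to the iterated logarithm, and that neither mixing nor finite order can be dropped.

Unbiased estimation of a polynomial approximation, and lower bounds by moment matching, come from Lepski, Nemirovski and Spokoiny (1999) [16]. They were developed by Cai and Low (2011) [4], Han, Jiao and Mukherjee (2020) [12] and Han, Jiao and Weissman (2018) [13], the last two of which also localize the polynomial with a preliminary estimate. Here the design distribution and the error distribution are unknown, and future curves may depend on past errors.

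The paper is organized as follows. Section 2 presents the model, Section 3 the procedure and its theory, and Section 4 the lower bounds. Section 5 concludes. Sections 6 and 7 contain the proofs.

## 2. The model and the estimator

We work with the model

$$Y_i=m(\boldsymbol\chi_i)+\varepsilon_i\quad(i=1,\dots,n),\tag{2.1}$$

which includes (1.1). The curves take values in a semi-metric space $(\mathcal H,d)$ and have a common unknown law $\mu$. Given $D>0$, let $\delta$ be as in (1.2) and put

$$\lambda=\log\log n,\qquad \rho=\Big(\frac{\log n}{n}\Big)^{1/(D+2)},\qquad r=\frac{\rho}{\log^2n},\qquad R=\lambda\rho,$$

$$k=\lfloor\lambda^{-2}\log n\rfloor,\qquad \ell=\lfloor n/\log^2n\rfloor,\qquad n_0=n-k\ell .$$

The first $n_0$ observations form the *training sample*. The others, at most a fraction $1/\log n$ of the data, form $k$ consecutive *blocks* of length $\ell$.

Fix two nonrandom finite families $\mathcal P$ and $\mathcal Q$, each consisting of disjoint measurable sets. The *coarse cells* in $\mathcal P$ have diameter at most $\rho$, and the *fine cells* in $\mathcal Q$ have diameter at most $r$.

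A *band* $I$ assigns measurably a nonempty closed interval $I(x)$ to each $x\in\mathcal H$, and takes a constant value $I_A$ on each fine cell $A$. It may be any function of the training sample and of independent auxiliary randomness, such as bootstrap draws. Any method yields a band when it is evaluated at one representative curve in each fine cell. This rounding is mild: endpoints with Lipschitz constant at most $\log n$ move by $o(\delta)$.

The leading example starts from the kernel estimator

$$\widehat m_h(x)=\frac{\sum_{i\le n_0}K(d(\boldsymbol\chi_i,x)/h)Y_i}{\sum_{i\le n_0}K(d(\boldsymbol\chi_i,x)/h)}$$

and a bootstrap half-length $w^*(x)$. The bands are the rounded versions of $\widehat m_h(x)\pm c\,w^*(x)$, with $c$ in a grid. The bandwidths, and even the semi-metric used in $\widehat m_h$, may be chosen from the training sample in any way.

The *coverage* of a band is the unobservable random variable

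$$C(I)=\mu\{x:\ m(x)\in I(x)\}.$$

We write $I^{s}$ for the band enlarged by $s$ at both ends. For nested bands $I_1\subset\dots\subset I_J$ with $I_J\equiv\mathbb R$, the *oracle band* $I^{\rm or}_u$ is the first one whose coverage is at least $u$. It is what a statistician who knew $m$ and $\mu$ would select.

## 3. Asymptotic theory

### 3.1. Assumptions

- **(H1)** $|m(x)-m(y)|\le L\,d(x,y)$ for all $x,y\in\mathcal H$.
- **(H2)** $\#\mathcal P=o(\lambda\rho^{-D})$ and $\#\mathcal Q=o(\lambda r^{-D})$. Each family covers a set whose $\mu$-probability tends to one.
- **(H3)** The process $\{(\boldsymbol\chi_i,Y_i)\}$ is stationary and α-mixing, with coefficients $\alpha(t)\le C_0t^{-a}$ for some $a>\max\{1,D/2\}$.
- **(H4)** There is a filtration such that $\boldsymbol\chi_i$ is $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, $\mathbb E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $\mathbb E(\varepsilon_i^2\mid\mathcal F_{i-1})\le\sigma^2$.

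The procedure uses $D$, but not $L$, $C_0$, $a$ or $\sigma$. The model may change with $n$ while these constants stay fixed, so the results are uniform over any class on which (H2) holds uniformly.

Assumption (H1) involves no expansion of the bias. A known Hölder exponent $\beta<1$ is covered by replacing $d$ with $d^\beta$ and $D$ with $D/\beta$.

Assumption (H2) is what we mean by fractal order $D$. It holds if $\mathcal H$ can be covered by $O(s^{-D})$ balls of radius $s$. For a semi-metric given by projection on $D$ fixed basis functions, it holds for every fixed $\mu$: take small cubes filling $[-\lambda^{1/(2D)},\lambda^{1/(2D)}]^D$.

When small ball probabilities have order $h^D$, conditions (H6), (H10) and (H17) of [20] force $a>\max\{4.5,2D\}$, so the rate in (H3) is weaker. In (H4), the martingale property holds in model (1.1) whenever the curves form a Markov chain. The errors may be heteroscedastic in any manner.

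### 3.2. The calibration procedure

Let $\widehat p_A$ be the proportion of training curves in the fine cell $A$.

**Step 1.** Put $N_1=2\lceil\log n\rceil+1$ and $N_2=\lceil1/(\lambda\rho^2)\rceil$. Call a coarse cell *full* if it contains at least $N_1N_2$ training curves. Split its first $N_1N_2$ responses into $N_1$ consecutive groups of size $N_2$. Its *reference value* is the median of the group means (the device of Nemirovsky and Yudin, 1983 [18]).

**Step 2.** Let $\mathcal R$ be the set of fine cells that meet a full coarse cell and satisfy $\widehat p_A\ge r^D/\lambda$. For $A\in\mathcal R$, let $\widetilde m_A$ be the reference value of the first full coarse cell that it meets.

**Step 3.** For $A\in\mathcal R$ and $i\le k$, let $T_{A,i}$ consist of the first $\lfloor2\ell\widehat p_A\rfloor$ times $t$ in block $i$ with $\boldsymbol\chi_t\in A$, or of all such times if there are fewer. Compute

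$$X_{A,i}=\frac1{\ell\,\widehat p_A R}\sum_{t\in T_{A,i}}(Y_t-\widetilde m_A).$$

**Step 4.** Given a band $I$, put

$$f_A(y)=\min\{1,\ (2-3\operatorname{dist}(y,I_A)/\delta)_+\}.$$

For $A\in\mathcal R$, let $P_A(u)=\sum_{s=0}^kc_{A,s}u^s$ be the best uniform approximation on $[-1,1]$ to $u\mapsto f_A(\widetilde m_A+Ru)$. Estimate the coverage by

$$\widehat C(I)=\sum_{A\in\mathcal R}\widehat p_A\sum_{s=0}^kc_{A,s}\prod_{i=1}^sX_{A,i}.\tag{3.1}$$

**Step 5.** Given nested bands $I_1\subset\dots\subset I_J\equiv\mathbb R$, let $\hat\jmath$ be the first index with $\widehat C(I_{j})\ge1-\alpha$, or $J$ if there is none. Report $\widehat I=I_{\hat\jmath}^{\,\delta}$.

A typical fine cell has far too few observations to tell whether $m$ lies in $I_A$. However, the products in (3.1) are nearly unbiased for the powers of $(m-\widetilde m_A)/R$, and their noise averages out over the cells.

### 3.3. Asymptotic results

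**Theorem 3.1.** *Assume (H1)–(H4). Let $I_1,\dots,I_J$ be any bands, with $J$ nonrandom and $\log J=o(\log n)$. Then, uniformly in $j\le J$,*

$$C(I_j)-o_P(1)\ \le\ \widehat C(I_j)\ \le\ C(I_j^{\delta})+o_P(1).$$

From now on, $\alpha\in(0,1)$ is fixed and $\eta$ is any fixed number with $0<\eta<\min\{\alpha,1-\alpha\}$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let the bands be nested with $I_J\equiv\mathbb R$.*

*(a) The calibrated band is valid, both on average and at the next curve of the series:*

$$C(\widehat I)\ge1-\alpha-o_P(1),\qquad\liminf_nP\big(m(\boldsymbol\chi_{n+1})\in\widehat I(\boldsymbol\chi_{n+1})\big)\ge1-\alpha .$$

*(b) With probability tending to one, $\widehat I\subset(I^{\rm or}_{1-\alpha+\eta})^{\delta}$.*

*(c) Suppose also that $\max_{j\le J}\{C(I_j^{2\delta})-C(I_{j-1})\}=o_P(1)$, where $C(I_0)=0$. Then $C(\widehat I)\to1-\alpha$ in probability, and the probability in (a) tends to $1-\alpha$.*

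In model (1.1), $\boldsymbol\chi_{n+1}$ is the last observed curve, so $m(\boldsymbol\chi_{n+1})$ is the forecast of interest.

The meaning of these results is clearest for intervals of constant length. Let $\widehat m$ be any estimator computed from the training sample and constant on fine cells. Define

$$F(y)=\mu\{\widehat m-m\le y\},\qquad q(u)=\inf\{y:\ \mu\{|\widehat m-m|\le y\}\ge u\}.$$

Apply Step 5 to the bands $\widehat m\pm j\delta$, $1\le j<J=\lceil\log^3n\rceil$, and let $\widehat q$ be the resulting half-length.

**Corollary 3.3.** *Assume (H1)–(H4).*

*(a) Uniformly in $|j|\le J$,*

$$F(j\delta)-o_P(1)\le\widehat C\big([\widehat m-j\delta,\infty)\big)\le F((j+1)\delta)+o_P(1).$$

*(b) If $q(u)=O_P(\rho\log n)$ for each $u<1$, then with probability tending to one*

$$q(1-\alpha-\eta)\le\widehat q\le q(1-\alpha+\eta)+2\delta .$$

*(c) If the law under $\mu$ of $n^{1/(D+2)}(\widehat m-m)$ converges weakly, in probability, to a continuous law, then the coverage of $\widehat m\pm\widehat q$ tends to $1-\alpha$ in probability.*

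Part (a) is the analogue, averaged over curves, of a bootstrap consistency theorem. It recovers the distribution of the error for an arbitrary estimator, whether or not that distribution is approximately normal.

## 4. Limits of calibration

A method that calibrates every estimator must calibrate $\widehat m\equiv0$, and the lower bounds use this choice. Say that an excess $e_n$ is *attainable* over a sequence of classes of models if some statistic $\widehat q$, based on the whole sample, satisfies

$$P\big(q(1-\alpha-\eta)\le\widehat q\le q(1-\alpha+\eta)+e_n\big)\to1$$

uniformly over the classes. By Corollary 3.3, $2\delta$ is attainable over the models on $[0,1]^D$ that satisfy (H1), (H3) and (H4) with given constants and have $|m|\le\rho$.

**Theorem 4.1.** *Consider models with $Y_i\in\{-1,1\}$ that satisfy (H1) and (H4) with $L=\sigma=1$. There is $c>0$, depending only on $\alpha$, $\eta$ and the integer $D\ge1$, such that the following hold.*

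*(a) Over models on $[0,1]^D$ with i.i.d. observations and $|m|\le\rho$, the excess $c\rho/\log n$ is not attainable.*

*(b) Over stationary models on $[0,1]^D$ with $|m|\le\rho$, the excess $c\,n^{-1/(D+2)}$ is not attainable.*

*(c) If $\mathcal H$ contains $n^3$ points at mutual distances at least $w_n\in(0,1]$, the excess $w_n/4$ is not attainable over models on $\mathcal H$ with i.i.d. observations.*

Part (a) shows that $\delta$ is optimal up to the factor $(\log\log n)^4$. Thus the dependence allowed by (H3) costs at most this factor. Part (b) shows that, with unrestricted dependence, the excess is as large as the minimax error itself.

For part (c), let $\mathcal H$ be a ball of $\beta$-Hölder curves on $[0,1]$ with the uniform metric. Its metric entropy at scale $s$ has order $s^{-1/\beta}$, so one can take $w_n\asymp(\log n)^{-\beta}$. A regressogram with $\sqrt n$ cells already estimates $m$ with an error of this order, so again the excess is not negligible.

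## 5. Concluding remarks

For curves of finite order and for average coverage, the bandwidth problem raised in [20] can be separated from the problem of validity. One may tune the estimator and the bootstrap freely and calibrate afterwards.

The guarantee is not pointwise, although it can be localized. One may group the fine cells into $n^{o(1)}$ strata and calibrate each stratum separately. The coverage deficits of the strata, weighted by their probabilities, then add up to $o_P(1)$ (see the end of Section 7.1).

The results are asymptotic. The gain over the minimax rate is logarithmic, as Theorem 4.1(a) shows it must be, and the tuning constants were chosen for the proofs and have not been studied numerically. Finite-sample tuning, removal of the iterated logarithm, and errors that are not martingale differences remain open.

## 6. Some technical lemmas

Throughout this section (H1)–(H4) hold, $n$ is large, and $C$ denotes a generic constant. The auxiliary randomness is included in $\mathcal F_0$. Write $p_A=\mu(A)$, and let $\overline m_A$ be the $\mu$-mean of $m$ on $A$, or any value of $m$ on $A$ if $p_A=0$. Note that

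$$M:=\#\mathcal Q\le n^{D/(D+2)+o(1)},\qquad \sup_{x\in A}|m(x)-\overline m_A|\le Lr\le\delta/3.\tag{6.1}$$

**Lemma 6.1.** *Let $c_0=(2-D/a)/(2D+4)>0$. For any nonrandom function $g$ with $|g|\le1$ and any set $T$ of at least $\ell$ consecutive times,*

$$\sum_{A\in\mathcal Q}\mathbb E\Big|\frac1{\#T}\sum_{t\in T}(g1_A)(\boldsymbol\chi_t)-\int_Ag\,d\mu\Big|\le n^{-c_0+o(1)}.$$

*Proof.* The autocovariance of $(g1_A)(\boldsymbol\chi_t)$ at lag $s\ge1$ is at most $\min\{p_A,4\alpha(s)\}$ in absolute value. Splitting the sum over lags at $p_A^{-1/a}$ shows that the variance of the average is at most $Cp_A^{1-1/a}/\ell$. By Hölder's inequality, $\sum_Ap_A^{(1-1/a)/2}\le M^{(1+1/a)/2}$. The left side is therefore at most $C(M^{1+1/a}/\ell)^{1/2}$, and (6.1) concludes. □

**Lemma 6.2.** *Let $\mathcal E$ be the event that $|m(x)-\widetilde m_A|\le R$ for all $A\in\mathcal R$ and $x\in A$. Then $P(\mathcal E)\to1$. Moreover, $\sum_{A\in\mathcal R}\widehat p_A\to1$ in probability.*

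*Proof.* Fix a coarse cell, and form the groups of Step 1 even if they are incomplete. Call a group bad if the sum of its errors exceeds $N_2R/2$ in absolute value. Whether time $t$ belongs to a given group is $\mathcal F_{t-1}$-measurable. By (H4) and Chebyshev's inequality, each group is therefore bad with conditional probability at most $4\sigma^2/(N_2R^2)\le4\sigma^2/\lambda$, given the earlier groups. Hence more than half of the groups are bad with probability at most

$$2^{N_1}(4\sigma^2/\lambda)^{N_1/2}\le n^{-2}.$$

There are at most $n$ coarse cells. So, with probability at least $1-1/n$, more than half of the groups in every full cell are not bad. Their means, and hence the median, lie within $L(\rho+r)+R/2\le R$ of $m(x)$, for every $x$ in a fine cell that meets the coarse cell. This proves the first claim.

A training curve that is in no cell of $\mathcal R$ is of one of three kinds. It may lie outside $\bigcup\mathcal P$ or outside $\bigcup\mathcal Q$, and such curves have proportion $o_P(1)$. It may lie in a coarse cell that is not full, and these have proportion at most $\#\mathcal P\,N_1N_2/n_0$. Or it may lie in a fine cell with $\widehat p_A<r^D/\lambda$, and these have proportion at most $Mr^D/\lambda$. The last two bounds tend to zero by (H2), since $n\rho^{D+2}=\log n$. □

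**Lemma 6.3.** *For $A\in\mathcal R$, let $P_A(u)=\sum_{s\le k}c_{A,s}u^s$ be any $\mathcal F_{n_0}$-measurable polynomials with $|P_A|\le2$ on $[-1,1]$. Put $\theta_A=(\overline m_A-\widetilde m_A)/R$. There is $c_1>0$, depending only on $a$ and $D$, such that*

$$\mathbb E\Big[1_{\mathcal E}\Big|\sum_{A\in\mathcal R}\widehat p_A\Big(\sum_{s=0}^kc_{A,s}\prod_{i=1}^sX_{A,i}-P_A(\theta_A)\Big)\Big|\Big]\le n^{-c_1}.$$

*Proof.* The coefficients of $P_A$ in the Chebyshev basis are at most 4 in absolute value. By the three-term recurrence, the absolute values of the coefficients of the Chebyshev polynomial of degree $s$ add up to at most $3^s$. Hence

$$\sum_s|c_{A,s}|\le6\cdot3^k=n^{o(1)}.\tag{6.2}$$

Write $X_{A,i}=\theta_{A,i}+\xi_{A,i}$, where

$$\theta_{A,i}=\frac1{\ell\widehat p_AR}\sum_{t\in T_{A,i}}(m(\boldsymbol\chi_t)-\widetilde m_A),\qquad\xi_{A,i}=\frac1{\ell\widehat p_AR}\sum_{t\in T_{A,i}}\varepsilon_t .$$

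We work on $\mathcal E\in\mathcal F_{n_0}$, where $|\theta_A|\le1$ and $|\theta_{A,i}|\le2$. The event $\{t\in T_{A,i}\}$ is $\mathcal F_{t-1}$-measurable, and $\#T_{A,i}\le2\ell\widehat p_A$. So, given the past before block $i$, the variable $\xi_{A,i}$ has mean zero and variance at most

$$v_A=\frac{2\sigma^2}{\ell\widehat p_AR^2}\le v:=C(\log n)^{2D+1}.$$

The choice of $k$ gives

$$(8+2v)^k=\exp\{O(\lambda^{-1}\log n)\}=n^{o(1)}.\tag{6.3}$$

Put $Z_{A,i}=\theta_A+\xi_{A,i}$. We first replace $X$ by $Z$, and then remove the noise.

*Replacing $X$ by $Z$.* Let $g=(m-\overline m_A)/R$ on each fine cell $A$. This function is nonrandom, is bounded by 1, and has integral zero on each cell. On $A\in\mathcal R$ we have $(m-\widetilde m_A)/R=\theta_A+g$, which is also bounded by 1.

Let $N_{A,i}$ be the number of visits to $A$ in block $i$. Since $\ell\widehat p_A\ge1$, Step 3 discards at most $(N_{A,i}-\ell\widehat p_A)_+$ of them. Consequently

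$$\sum_{A\in\mathcal R}\widehat p_A|\theta_{A,i}-\theta_A|\le\Delta_i:=\sum_{A\in\mathcal Q}\Big\{2\Big|\frac{N_{A,i}}\ell-\widehat p_A\Big|+\Big|\frac1\ell\sum_{t\in\text{block }i}(g1_A)(\boldsymbol\chi_t)\Big|\Big\}.$$

Lemma 6.1, applied to the block and to the training sample, gives $\mathbb E\Delta_i\le n^{-c_0+o(1)}$.

Let $W_A=\prod_{i\le k}(2+|\xi_{A,i}|)$. Conditioning block by block yields $\mathbb E(W_A^2\mid\mathcal F_{n_0})\le(8+2v)^k$. For every $s\le k$,

$$\Big|\prod_{i\le s}X_{A,i}-\prod_{i\le s}Z_{A,i}\Big|\le W_A\sum_{i\le k}|\theta_{A,i}-\theta_A| .$$

Apply the Cauchy–Schwarz inequality, using $|\theta_{A,i}-\theta_A|\le3$, (6.2) and (6.3). The replacement changes the expectation in the lemma by at most

$$6\cdot3^k\,(8+2v)^{k/2}\sum_{i\le k}(3\,\mathbb E\Delta_i)^{1/2}\le n^{-c_0/2+o(1)}.\tag{6.4}$$

*Removing the noise.* For each $s$, telescoping gives

$$\sum_{A\in\mathcal R}\widehat p_Ac_{A,s}\Big(\prod_{i\le s}Z_{A,i}-\theta_A^s\Big)=\sum_{i\le s}\sum_{A\in\mathcal R}\widehat p_Ac_{A,s}\theta_A^{s-i}\Big(\prod_{i'<i}Z_{A,i'}\Big)\xi_{A,i}.$$

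The right side is a sum of the $\varepsilon_t$ with predictable coefficients, and each $t$ belongs to at most one set $T_{A,i}$. Also $\mathbb E(\prod_{i'<i}Z_{A,i'}^2\mid\mathcal F_{n_0})\le(1+v)^k$. By orthogonality of martingale differences, the second moment of the right side given $\mathcal F_{n_0}$ is at most

$$36\cdot9^k\,k(1+v)^k\sum_{A\in\mathcal R}\widehat p_A^{\,2}v_A\le n^{o(1)}\,\frac{2\sigma^2}{\ell R^2}\le n^{-D/(D+2)+o(1)}.$$

Take square roots, sum over $s\le k$, and add (6.4). Any $c_1<\min\{c_0/2,\ D/(2D+4)\}$ works. □

## 7. Proofs of the main results

### 7.1. Proof of Theorem 3.1

For a band $I$, put $\Gamma(I)=\sum_{A\in\mathcal Q}p_Af_A(\overline m_A)$. The function $f_A$ equals one within $\delta/3$ of $I_A$ and vanishes beyond distance $2\delta/3$. By (6.1), for $x\in A$,

$$1\{m(x)\in I_A\}\le f_A(\overline m_A)\le1\{m(x)\in I_A^\delta\}.$$

Therefore

$$C(I)-\mu\big(\mathcal H\setminus\textstyle\bigcup\mathcal Q\big)\le\Gamma(I)\le C(I^\delta).\tag{7.1}$$

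Jackson's theorem states that a function on $[-1,1]$ with Lipschitz constant $\Lambda$ is uniformly within $C\Lambda/k$ of a polynomial of degree $k$ (see DeVore and Lorentz, 1993 [8]). In Step 4, $\Lambda=3R/\delta$, so the approximation error is at most $CR/(\delta k)\le C/\lambda$. In particular $|P_A|\le2$ on $[-1,1]$. On $\mathcal E$ we obtain

$$\Big|\Gamma(I)-\sum_{A\in\mathcal R}\widehat p_AP_A(\theta_A)\Big|\le\sum_{A\in\mathcal Q}|\widehat p_A-p_A|+\sum_{A\in\mathcal Q\setminus\mathcal R}\widehat p_A+\frac C\lambda\sum_{A\in\mathcal R}\widehat p_A.\tag{7.2}$$

The right side does not depend on $I$, and it is $o_P(1)$ by Lemmas 6.1 and 6.2. Now apply Lemma 6.3 to each band. Since $Jn^{-c_1}\to0$ and $P(\mathcal E)\to1$,

$$\max_{j\le J}|\widehat C(I_j)-\Gamma(I_j)|=o_P(1).\tag{7.3}$$

Together with (7.1) and (H2), this proves the theorem. □

For the stratified version in Section 5, restrict (3.1) to a stratum $S$ and compare it with $(1-\alpha)\sum_{A\subset S}\widehat p_A$. The bound (7.2) is additive over strata, and Lemma 6.3 applies with $P_A=0$ outside $S$. Hence the errors in (7.3), summed over $n^{o(1)}$ strata, are still $o_P(1)$.

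### 7.2. Proof of Theorem 3.2 and Corollary 3.3

If $\hat\jmath=J$, then $C(\widehat I)=1$. Otherwise Theorem 3.1 gives $C(\widehat I)\ge\widehat C(I_{\hat\jmath})-o_P(1)\ge1-\alpha-o_P(1)$. This is the first claim of (a).

Let $j^*$ be the index of $I^{\rm or}_{1-\alpha+\eta}$. Then $\widehat C(I_{j^*})\ge1-\alpha+\eta-o_P(1)$, so $P(\hat\jmath\le j^*)\to1$. This is (b).

For the forecast, let $U$ be any union of fine cells determined by the training sample and the auxiliary randomness. Conditioning on the latter, and using (6.1) and $a>1$,

$$|P(\boldsymbol\chi_{n+1}\in U)-\mathbb E\mu(U)|\le\sum_{A\in\mathcal Q}\big|\operatorname{Cov}(1\{A\subset U\},1\{\boldsymbol\chi_{n+1}\in A\})\big|\le M\alpha(k\ell)\to0.\tag{7.4}$$

Let $U_j$ be the union of the cells on which $\overline m_A$ is within $2\delta/3$ of the interval given by $I_j$. Then $\Gamma(I_j)\le\mu(U_j)$, and $m(x)\in I_j^\delta(x)$ on $U_j$. Let $j_0$ be the first index with $\mu(U_{j_0})\ge1-\alpha-\eta$, which exists for large $n$ by (H2). By (7.3), $P(\hat\jmath\ge j_0)\to1$. On that event, $\widehat I$ covers $m$ on $U_{j_0}$. Apply (7.4) to $U_{j_0}$ and let $\eta\downarrow0$ to complete (a).

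Under the condition in (c),

$$C(I_{j^*}^{2\delta})\le C(I_{j^*-1})+o_P(1)\le1-\alpha+\eta+o_P(1).$$

With (a) and (b), this gives $C(\widehat I)\to1-\alpha$ in probability. Next, let $U'$ be the union of the cells on which $\overline m_A$ is within $3\delta/2$ of the interval given by $I_{j^*}$. By (6.1), $U'$ contains every $x\in\bigcup\mathcal Q$ with $m(x)\in I_{j^*}^\delta(x)$, and $\mu(U')\le C(I_{j^*}^{2\delta})$. Hence (b) and (7.4) bound the upper limit of the forecast coverage by $1-\alpha+\eta$. Since $\eta$ is arbitrary, (c) follows.

Part (a) of the corollary is Theorem 3.1 applied to the stated bands. In part (b), the lower bound follows from Theorem 3.2(a). For the upper bound, $(J-1)\delta/(\rho\log n)\to\infty$, so with probability tending to one $j^*<J$ and

$$\widehat q\le(j^*+1)\delta\le q(1-\alpha+\eta)+2\delta.$$

Finally, $\delta n^{1/(D+2)}\to0$ and $(J-1)\delta n^{1/(D+2)}\to\infty$. Distribution functions converging to a continuous limit converge uniformly, so the hypothesis of part (c) implies that of Theorem 3.2(c). □

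### 7.3. Proof of Theorem 4.1

In every construction, $Y_t=1$ with conditional probability $(1+m(\boldsymbol\chi_t))/2$. We define $m$ on a subset of $\mathcal H$ and extend it with the same Lipschitz constant and the same bound.

It is enough to find two priors on models for which the laws of the sample are $o(1)$ apart in total variation and such that, with probability tending to one,

$$q(1-\alpha+\eta)=0\ \text{ under the first},\qquad q(1-\alpha-\eta)>e_n\ \text{ under the second}.$$

Indeed, if $e_n$ were attainable, the event $\{\widehat q>e_n\}$ would distinguish the two laws.

*Proof of (a).* Put $\gamma=\min\{\alpha-\eta,1-\alpha-\eta\}/3$, $k_0=\lceil\log n\rceil$ and $u_0=\gamma/k_0$. Bernstein's inequality [8] states that

$$|P'(u)|\le k_0(1-u^2)^{-1/2}\sup_{[-1,1]}|P|$$

for polynomials of degree at most $k_0$. So the functional $P\mapsto P(u_0)-P(0)$ has norm at most $2\gamma$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$ of total variation at most $2\gamma$. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $\omega\le\gamma$. The probability measures

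$$\pi_0=\frac{\mathrm{Dirac}_0+\nu_+}{1+\omega},\qquad\pi_1=\frac{\mathrm{Dirac}_{u_0}+\nu_-}{1+\omega}$$

thus have the same moments up to order $k_0$. They give mass at least $1-\gamma$ to $0$ and to $u_0$, respectively.

Let $w=\rho/4$, and let $\mu$ be uniform on the grid $(w\mathbb Z)^D\cap[0,1]^D$. Its number of points $B$ satisfies $w^{-D}\le B\le n$. At the grid points put $m(x_i)=wu_i/2$, with the $u_i$ drawn independently from $\pi_0$ under the first prior and from $\pi_1$ under the second. This function is 1-Lipschitz. By the law of large numbers, with probability tending to one, $q(1-\alpha+\eta)=0$ under the first prior and $q(1-\alpha-\eta)\ge\gamma\rho/(8k_0)$ under the second.

Condition on the covariates, and consider a grid point observed $N$ times. With respect to fair signs, its responses have density

$$\prod_t(1+m(x_i)Y_t)=\sum_sm(x_i)^sE_s,$$

where $E_s$ is the elementary symmetric polynomial of degree $s$ in these responses. Under fair signs the $E_s$ are orthogonal, with second moments $\binom Ns$. The terms with $s\le k_0$ agree under the two priors. So the total variation distance at this point is at most

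$$\Big\{\sum_{s>k_0}(w/2)^{2s}\binom Ns\Big\}^{1/2}.$$

As $N$ is binomial, $\mathbb E\binom Ns\le(en/(sB))^s$. For $s>k_0$,

$$\frac{w^2}4\cdot\frac{en}{sB}\le\frac{e\,nw^{D+2}}{4\log n}\le\frac e{256}<e^{-4}.$$

By Jensen's inequality and summation over the grid points, the distance between the two laws of the sample is at most $Be^{-2k_0}\le1/n$. This proves (a).

*Proof of (b).* We let the covariate move so as to cancel the predictable part of the response. This resembles the failure of identification under feedback studied by Lai and Robbins (1982) [15].

Let $w=b\,n^{-1/(D+2)}$, with $b>0$ small. Choose $B\ge(9w)^{-D}$ points $x_i\in[w,1-w]^D$ at mutual distances at least $8w$, and let $\mathbf e$ be the first coordinate vector. For $\vartheta\in\{-w,w\}^B$, put

$$m_\vartheta(x_i-z\mathbf e)=\vartheta_i-z\qquad(|z|\le w).$$

This function is 1-Lipschitz and is bounded by $2w\le\rho$.

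The process visits the sites $1,\dots,B$ cyclically, staying at each for a run of $N=\lceil2n/B\rceil$ times. During a run at site $i$,

$$\boldsymbol\chi_t=x_i-z_t\mathbf e,\qquad z_{t+1}=z_t+(w^2-z_t^2)Y_t,$$

with $z=0$ at the start of the run. For $w\le1/2$, the recursion keeps $z_t$ in $[-w,w]$. A uniformly distributed phase in the cycle makes the process stationary. The first prior is concentrated on $m=0$. The second draws $m=m_\vartheta$ with independent fair signs. Both use the same rule for the covariates.

The sample meets at most $n/N+2\le B$ runs, so these runs are at distinct sites. Condition on the phase, and include the unobserved beginning of the first run in the past. Under the second prior, we claim that $z_t$ is the conditional mean of $\vartheta_i$ given the past responses. This holds at the start of a run. If it holds at time $t$, then $Y_t$ has conditional mean zero, and Bayes' formula gives the updated mean

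$$\mathbb E\big[\vartheta_i\{1+y(\vartheta_i-z_t)\}\mid\text{past}\big]=z_t+y(w^2-z_t^2)\qquad\text{when }Y_t=y.$$

This proves the claim. The responses are therefore independent fair signs under both priors, and the two laws of the sample are identical.

It remains to bound $q$. Under the second prior, $z_t$ is a martingale within a run, with increments at most $w^2$ in absolute value. Thus

$$P(|z_t|>w/2)\le4Nw^2\le8\cdot9^Db^{D+2}+o(1).$$

By symmetry, the same bound holds given either sign of $\vartheta_i$. Choose $b$ so that $8\cdot9^Db^{D+2}<1-\alpha-\eta$. Since $|m_\vartheta(\boldsymbol\chi_t)|\ge w/2$ when $|z_t|\le w/2$, we get $q(1-\alpha-\eta)\ge w/2$ for every $\vartheta$. Under the first prior $q=0$. This proves (b).

*Proof of (c).* Let $\mu$ be uniform on the $n^3$ points. Compare $m=0$ with the prior that gives $m$ independent fair values $\pm w_n/2$ at these points. With probability at least $1-1/n$, no point is observed twice, and the responses are then independent fair signs in both cases. The quantiles equal $0$ and $w_n/2$, respectively. □
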